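# Beating enumeration for nonconvex quadratic programs with fixed charge variables

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonconvex quadratic program with $n$ bounded variables, each carrying a fixed charge, can be solved by enumerating $3^n$ cases of its optimality conditions. We show that it can be solved exactly in time $(3-\varepsilon)^n$ times a polynomial in the input length, where $\varepsilon>0$ is a very small absolute constant. The rational data are arbitrary, and any number of linear equations may be added. Within the same time we solve the nonconvex subproblems for all $2^n$ settings of the binary variables and list all their strict local optima. The result extends to general one-sided fixed charge constraints on a polytope, provided that each slack is at most a fixed multiple $\kappa$ of the capacity bought by the charge. In that case $\varepsilon$ depends on $\kappa$, and each ordinary inequality costs a factor of two.

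**Keywords** Quadratic programming · Fixed charges · Global optimization · Exact exponential algorithms

## 1 Introduction

This paper concerns the worst-case complexity of the mixed integer program

$$\begin{aligned}\max\quad & q(x)-f^T\delta\\ \text{subject to}\quad & 0\le x\le\delta,\quad \delta\in\{0,1\}^n,\end{aligned}\tag{FCQP}$$

where $q(x)=\frac12x^TQx+c^Tx$ and the symmetric matrix $Q$ may be indefinite. Lin and Vandenbussche [12] studied this problem along with the more general

$$\max\ \{q(x)-f^T\delta:\ Ax\le b+\bar b\circ\delta,\ \delta\in\{0,1\}^m\},\tag{GenQP}$$

in which $\circ$ is the componentwise product. Building on Giannessi and Tomasin [8] and on Vandenbussche and Nemhauser [18,19], they rewrote both problems with a linear objective and complementarity constraints. This gave a finite branch-and-cut algorithm for FCQP. They left open how to handle general constraints, and how to use integrality and complementarity together.

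Such methods are finite because a fixed charge constraint has three possible states: tight at its low right hand side, tight at its high one, or not tight. Enumerating the states solves FCQP in $3^n$ steps of polynomial length. We ask whether the optimality conditions always eliminate all but an exponentially small fraction of these cases, and whether the rest can be found without looking at every case.

We have not found a general bound with base below three in the literature. Other finite methods based on the optimality conditions appear in [5,21], and the convex hull for two switching variables is given in [1]. Without fixed charges, polynomial algorithms are known when $Q$ has fixed rank [9] or its graph is a forest [6]. Williams [20] beats $2^n$ for pure 0–1 quadratic programs with small integer coefficients, but his method uses the pairwise form of the objective, which is lost when continuous variables are eliminated. Bomze et al. [3] construct quadratic programs on the simplex with exponentially many local optima.

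Fixed charges raise a particular difficulty. When $\delta_j=0$, both bounds on $x_j$ are active, so the first order conditions say nothing about the $j$th partial derivative. One of the three states therefore comes with no sign condition. We have to count the local optima of $2^n$ different nonconvex programs together, and a single one of them can already have $2^n$.

Our main results are the following.

- For an absolute constant $\varepsilon>0$, at most $(3-\varepsilon)^n$ points are strict local maximizers of one of the $2^n$ subproblems of FCQP. Arbitrary linear equations in $x$ may be added.
- These points, and a global maximizer of every feasible subproblem, can be listed in time $(3-\varepsilon)^n\operatorname{poly}(\ell)$, where $\ell$ is the input length. One list solves FCQP for every $f$.
- Suppose GenQP has a bounded feasible region and $n$ of its $m$ constraints carry a charge. If the slack of each of these is at most $\kappa|\bar b_i|$, then GenQP can be solved in time $2^{m-n}(3-\varepsilon)^n\operatorname{poly}(\ell)$, with $\varepsilon>0$ depending only on $\kappa$. Enumeration examines $2^{m-n}3^n$ cases.

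Our $\varepsilon$ is far too small to matter in computation, and we report no experiments.

The remaining sections are arranged as follows. Section 2 reduces both problems to listing certain patterns of states. Section 3 states the main theorems and gives an example. Section 4 finds a normal form for the Hessian, and Sect. 5 treats the coordinates that have negative curvature in this form. Section 6 counts the patterns and Sect. 7 gives the algorithm.

## 2 Reformulation

We use one model for both problems. Let $N=\{1,\dots,n\}$, $N_0\subseteq N$ and $M\subseteq\{n+1,\dots,d\}$. For $\delta\in\{0,1\}^n$ define

$$X(\delta)=\{x\in\mathbb R^d:\ Ax=b,\ \ x_j\le\delta_j\ (j\in N),\ \ x_j\ge0\ (j\in N_0),\ \ x_j\le1\ (j\in M)\}.$$

The indices in $N$ carry charges and those in $M$ represent ordinary inequalities. We write $e$ for a vector of ones.

**Assumption 1** *The data are rational, $X(e)$ is nonempty and bounded, and $\kappa\ge1$ is a fixed integer such that $1-x_j\le\kappa$ for all $x\in X(e)$ and $j\in N$.*

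For FCQP we have $d=n$, $N_0=N$, $M=\emptyset$ and $\kappa=1$.

We will minimize in the slack variables $w=e-x$. Let $H$ be a symmetric $n\times n$ matrix and let $h\in\mathbb R^n$. A *pattern* $s$ gives each $j\in N$ a state $s_j$, which is *low*, *free* or *upper*. The corresponding index sets are $L$, $F$ and $U$. If $H_{FF}\succ0$, which we take to hold when $F=\emptyset$, then unique vectors $w=w(s)$ and $g=g(s)$ satisfy

$$g=Hw+h,\qquad w_L=e,\qquad w_U=0,\qquad g_F=0.\tag{1}$$

We call $s$ *$\kappa$-admissible* if

$$H_{FF}\succ0,\qquad 0<w_j<\kappa\ \ (j\in F),\qquad g_j>0\ \ (j\in U).\tag{2}$$

The set of these patterns is $\Omega_\kappa(H,h)$. Nothing is required of $g_L$.

**Theorem 1** *Under Assumption 1, one can construct at most $2^{|M|}$ rational pairs $(H,h)$ of order $n$, each in polynomial time, with the following property. Each pattern in each $\Omega_{\kappa+1}(H,h)$ yields in polynomial time at most one point of $X(e)$. For every nonempty $X(\delta)$, these points include a global maximizer and all strict local maximizers of $q$ on $X(\delta)$.*

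*Proof* Scale the data to be integral. For $\eta>0$ put

$$\phi_\eta(w)=\tfrac12\|A(e-w)-b\|^2-\eta\,q(e-w)+\sum_{j=1}^d\eta^{j(d+1)}w_j .$$

Its Hessian is $\hat H=A^TA-\eta Q$, and we denote its gradient by $\hat g$. Consider partitions $(L,F,U)$ of $\{1,\dots,d\}$ with $L\subseteq N$ and $U\subseteq N\cup M$. Call one *good* if $\hat H_{FF}\succ0$ and the solution of $w_L=e$, $w_U=0$, $\hat g_F=0$ has $0<w_j<\kappa+1$ on $F\cap N$ and $\hat g_j>0$ on $U\cap N$.

By Cramer's rule, goodness is decided by the signs of polynomials in $\eta$ whose degrees and integer coefficients have polynomially bounded size. Cauchy's root bound gives $\eta_0=2^{-\operatorname{poly}(\ell)}$ such that all these signs are constant on $(0,\eta_0]$. For $j\in U$ we have

$$\det(\hat H_{FF})\,\hat g_j=p_0(\eta)+\sum_{i=1}^dp_i(\eta)\,\eta^{i(d+1)},$$

where each $p_i$ has degree at most $d$ and $p_j=\det\hat H_{FF}$. Different summands involve different powers of $\eta$. Hence $\hat g_j\ne0$ whenever $\eta\le\eta_0$ and $\hat H_{FF}\succ0$.

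Set $\eta=\eta_0$. A choice of $U\cap M$ determines $F\setminus N$. Discard the choice unless $\hat H$ is positive definite on $F\setminus N$, and otherwise eliminate these variables by a Schur complement. This gives a pair $(H,h)$ whose $(\kappa+1)$-admissible patterns correspond to the good partitions with that choice. For a good partition, $w$ is a rational function of $\eta$ that can be computed in polynomial time. We output $\lim_{\eta\to0}(e-w)$ if the limit exists and lies in $X(e)$.

Now fix $\delta$ with $X(\delta)\neq\emptyset$. Let $\mathcal B$ be either a closed ball containing $X(\delta)$ in its interior, or a closed ball around a strict local maximizer in which that point is the only maximizer. Minimize $\phi_\eta$ over those $w$ for which $e-w$ lies in $\mathcal B$ and satisfies the inequalities defining $X(\delta)$. On this compact set,

$$\phi_\eta(w)/\eta=\|A(e-w)-b\|^2/(2\eta)-q(e-w)+O(\eta).$$

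So as $\eta\to0$, every limit point of minimizers corresponds to a maximizer of $q$ on $X(\delta)\cap\mathcal B$. For small $\eta$, every minimizer therefore has $e-w$ interior to $\mathcal B$ and $w_j<\kappa+1$ on $N$.

Take a minimizer with as many coordinates at their bounds as possible, and let $F$ index the other coordinates. Then $\hat g_F=0$ and $\hat H_{FF}\succeq0$. If $\hat H_{FF}$ were singular, we could move along its kernel at constant value until we met another bound or the boundary of $\mathcal B$. Both are impossible, so $\hat H_{FF}\succ0$.

The coordinates outside $F$ equal $1$ or $0$, which defines $L$ and $U$. On $U$ we have $\hat g_j\ge0$, and hence $\hat g_j>0$. The partition is therefore good. One partition occurs along a sequence $\eta\to0$, and its output is the required point. □

## 3 Admissible patterns

In this section we state the main results. The first one bounds the number of admissible patterns and is proved in Sects. 4–6.

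**Theorem 2** *There is an absolute constant $C$ such that, for every integer $\kappa\ge1$, every real symmetric $n\times n$ matrix $H$ and every $h\in\mathbb R^n$,*

$$|\Omega_\kappa(H,h)|\le\bigl(3-(16\kappa)^{-C}\bigr)^n.$$

The proof gives $C=54000$. The second result is proved in Sect. 7.

**Theorem 3** *For every integer $\kappa\ge1$ there is an $\varepsilon>0$ with the following property. Under Assumption 1, one can compute in time $2^{|M|}(3-\varepsilon)^n\operatorname{poly}(\ell)$*

- *a list of at most $2^{|M|}(3-\varepsilon)^n$ points that contains all strict local maximizers of $q$ on all the sets $X(\delta)$, and*
- *for every $\delta\in\{0,1\}^n$, a global maximizer of $q$ on $X(\delta)$ or the answer that $X(\delta)$ is empty.*

Since all subproblems are solved, the cost $f^T\delta$ may be replaced by any polynomial time computable cost, and any polynomial time checkable constraint may be placed on $\delta$.

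**Corollary 4** *Let the data be rational.*

(a) *FCQP, with any additional linear equations in $x$, can be solved in time $(3-\varepsilon)^n\operatorname{poly}(\ell)$ for an absolute constant $\varepsilon>0$.*

(b) *In GenQP, let $\bar b\ge0$ have $n$ positive entries and let $\{x:Ax\le b+\bar b\}$ be a nonempty polytope. Suppose that $(b+\bar b-Ax)_i\le\kappa\bar b_i$ on this polytope whenever $\bar b_i>0$. Then GenQP can be solved in time $2^{m-n}(3-\varepsilon)^n\operatorname{poly}(\ell)$, where $\varepsilon>0$ depends only on the fixed integer $\kappa$.*

*Proof* For (a), test feasibility by linear programming and apply Theorem 3 with $\kappa=1$. For (b), introduce the variable $(Ax-b)_i/\bar b_i$ with index in $N$ if $\bar b_i>0$, and the variable $1+(Ax-b)_i$ with index in $M$ otherwise. Take $N_0=\emptyset$. □

The condition $\bar b\ge0$ loses nothing, since $\delta_i$ can be complemented.

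*Example 1* Take FCQP with $n=2$ and $q(x)=-x_1^2-4x_1x_2-x_2^2+5x_1+5x_2$. Minimizing $-q(e-w)$ gives

$$H=\begin{bmatrix}2&4\\4&2\end{bmatrix},\qquad h=-e.$$

Five of the nine patterns are 1-admissible. They correspond to the following strict local maximizers:

- $(0,0)$, $(1,0)$ and $(0,1)$, each for $\delta=x$;
- $(\frac12,1)$ and $(1,\frac12)$, for $\delta=e$.

Direct sums of this example have $5^{n/2}$ such points, so the base in Theorem 2 cannot be smaller than $\sqrt5$. The second order condition in (2) is also needed: for $H=-2I$ and $h=e$, all $3^n$ patterns satisfy the other conditions.

## 4 Basic results

Throughout Sects. 4–6 we fix $\kappa$ and put

$$\alpha=(16\kappa)^{-50},\quad \varepsilon_0=\alpha^5,\quad t=\varepsilon_0^3,\quad p=t^9,\quad \gamma=t^{16},\quad \mu=t^8/32,\quad \beta=10^{-5}.$$

An event is *negligible* if its probability is $O(\exp(-t^{72}n))$, with a constant that depends only on $\kappa$. In proving that an event is negligible we may assume that $n$ is large. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm.

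Conditions (2) are strict, so a small perturbation of $H$ keeps every admissible pattern admissible. We may therefore assume that *every minor of $H$ with disjoint row and column sets is nonzero.*

We begin by scaling the rows of $H$ and shifting its diagonal. The variational argument is in the spirit of Barthe [2] and Forster [7].

**Lemma 5** *For $n\ge2$ there are diagonal matrices $D\succ0$ and $\Delta$ such that $R=D(H-\Delta)$ and $K=(I+RR^T)^{-1}$ satisfy*

$$K_{jj}=1-\gamma\quad\text{and}\quad (KR)_{jj}=0\qquad\text{for all }j\in N.$$

*Proof* Write $\xi_j=\ln D_{jj}^2$ and consider

$$\Psi(\xi,\Delta)=\ln\det(I+RR^T)-\gamma\sum_j\xi_j.$$

The determinant is the sum of the squares of all minors of $R$, including the empty one. For $|S|\le n/2$, a minor with row set $S$ and a disjoint column set is nonzero and does not depend on $\Delta$. Hence, for some constant $c_0$,

$$\Psi\ge c_0+\max_{|S|\le n/2}(1_S-\gamma e)^T\xi .$$

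The point $\gamma e$ is interior to the convex hull of these incidence vectors $1_S$. So $\xi$ is bounded on each sublevel set of $\Psi$. Since $\det(I+RR^T)\ge\|R\|_{\rm F}^2$, so is $\Delta$. Thus $\Psi$ attains its minimum, where

$$0=\frac{\partial\Psi}{\partial\xi_j}=1-K_{jj}-\gamma,\qquad 0=\frac{\partial\Psi}{\partial\Delta_{jj}}=-2D_{jj}(KR)_{jj}.\qquad\square$$

We split $R=G+E+Z$, keeping the singular vectors of $R$. A singular value $\tau$ contributes $\tau/(1+\tau^2)$ to $G$, so that $G=KR$. The remainder $\tau^3/(1+\tau^2)$ goes to $E$ if $\tau\le t^3$, and to $Z$ otherwise. Lemma 5 gives $\sum\tau^2/(1+\tau^2)=\gamma n$. It follows that

$$G_{jj}=0,\quad\|G\|\le\tfrac12,\quad\|G\|_{\rm F}^2\le\gamma n,\quad\|E\|\le p,\quad\operatorname{rank}Z\le2t^{10}n.\tag{3}$$

There is no bound on $\|Z\|$. However, $W=K^{1/2}R$ satisfies

$$\|W\|\le1,\qquad\|W\|_{\rm F}^2=\gamma n,\qquad\|K^{1/2}Zu\|\le\|Wu\|\ \text{ for all }u.\tag{4}$$

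For $J\subseteq N$, let $\mathcal U(J)$ be the set of $u\in[-1,1]^n$ supported on $J$. Call $J$ *regular* if every $u\in\mathcal U(J)$ satisfies

$$\|Wu\|\le11p\sqrt n\qquad\text{and}\qquad\sum_{j\in J}|((G+E)u)_j|\le75p^2n.\tag{5}$$

The next lemma follows the method of Rudelson and Vershynin [16] for random submatrices.

**Lemma 6** *Let $J$ contain each index independently with probability $p$. The event that $J$ is not regular is negligible.*

*Proof* Let $V$ be a matrix with columns $V_k$ and let $|\cdot|$ be any norm. Then $\max_{u\in\mathcal U(J)}|Vu|$ is the maximum of $\sum_{k\in J}|y^TV_k|$ over $y$ in the dual unit ball. Symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\max_{u\in\mathcal U(J)}|Vu|\le p\max_{u\in\mathcal U(N)}|Vu|+4\,\mathbb E\Bigl|\sum_{k\in J}\pm V_k\Bigr|,\tag{6}$$

with independent uniform signs. For the Euclidean norm and $V=W$ or $V=G^T$, the right hand side is at most $p\sqrt n+4\sqrt{p\gamma n}\le5p\sqrt n$.

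Put $\nu(J,J')=\max\{y^TGu:y\in\mathcal U(J),\,u\in\mathcal U(J')\}$. The bound for $G^T$ gives $\mathbb E\,\nu(J,N)\le5pn$. Let $J'$ be an independent copy of $J$. Applying (6) to $J'$, with the $\ell_1$ norm on the rows in $J$, gives

$$\mathbb E\,\nu(J,J')\le p\,\mathbb E\,\nu(J,N)+4\sqrt p\;\mathbb E\sum_{j\in J}\|G_{j\cdot}\|\le9p^2n .$$

Since $G$ has zero diagonal, $\nu(J,J)\le4\,\mathbb E_S\,\nu(J\cap S,J\setminus S)$ for a uniformly random $S\subseteq N$. For fixed $S$ the two arguments are independent, and $\nu$ is monotone in each. Hence $\mathbb E\,\nu(J,J)\le36p^2n$.

By Markov's inequality, each of the events $\max_{\mathcal U(J)}\|Wu\|\le10p\sqrt n$ and $\nu(J,J)\le72p^2n$ has probability at least $\frac12$. The bounded differences inequality [4] shows that $J$ is within Hamming distance $p^4n$ of each event, except with probability $O(\exp(-p^8n))$. Changing $p^4n$ indices changes the first quantity by at most $p^2\sqrt n$ and the second by at most $p^2n$.

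Finally, $|J|\le2pn$ outside a negligible event, and then $E$ contributes at most $p|J|\le2p^2n$ to the sum in (5). □

Call $\sigma\in\{0,1\}^n$ *exceptional* if

$$R\sigma+Dh=z+z'$$

for some $z$ with at most $\beta n$ nonzero entries and some $z'$ with $\|K^{1/2}z'\|\le2\mu\sqrt n$.

**Lemma 7** *The event that a uniformly random $\sigma\in\{0,1\}^n$ is exceptional is negligible.*

*Proof* We first recall a distance estimate of the kind used by Tao and Vu [17]. Let $\psi(\sigma)$ be the distance from $\sigma$ to a fixed affine subspace of codimension $r$. Then $\psi$ is convex and 1-Lipschitz, and $\mathbb E\psi^2\ge r/4$. By Talagrand's inequality [4], $\psi$ deviates from its median by at least $u$ with probability at most $4\exp(-u^2/4)$. The median is therefore at least $\sqrt r/2-4$, and for large $r$

$$\mathbb P(\psi\le\sqrt r/4)\le\exp(-r/100).\tag{7}$$

Let $\Gamma=RR^T$. Independently of $\sigma$, draw $T\subseteq N$ with probability $\det\Gamma_{TT}/\det(I+\Gamma)$. We use three standard properties of this distribution; see [14] for the third.

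- We have $\mathbb P(j\in T)=1-K_{jj}=\gamma$.
- The generating function of $|T|$ is $\det(I+y\Gamma)/\det(I+\Gamma)$. Hence $|T|$ is distributed as a sum of independent Bernoulli variables, and its variance is at most $\gamma n$.
- For every $v$ we have $\mathbb E\,v_T^T\Gamma_{TT}^{-1}v_T\le v^TKv$. To see this, expand $\det(I+\Gamma+vv^T)$ in principal minors and drop the terms with $\det\Gamma_{TT}=0$.

Fix an exceptional $\sigma$ with its vectors $z,z'$, so that $z'^TKz'\le\gamma n/256$. By the inequalities of Chebyshev and Markov, with probability at least $\frac13$ we have $|T|\ge\gamma n/2$ and

$$|T\cap\operatorname{supp}z|\le4\beta\gamma n\le8\beta|T|,\qquad z_T'^{\,T}\Gamma_{TT}^{-1}z'_T\le\frac{\gamma n}{64}\le\frac{|T|}{32}.$$

Suppose these hold. Put $T'=T\setminus\operatorname{supp}z$ and $\sigma'=\sigma-R_{T\cdot}^T\Gamma_{TT}^{-1}z'_T$. Then

$$(R\sigma'+Dh)_{T'}=0,\qquad \|\sigma-\sigma'\|^2\le|T|/32\le|T'|/16.$$

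So $\sigma$ is within $\sqrt{|T'|}/4$ of an affine subspace of codimension $|T'|$ that depends only on $T'$.

Now fix $T$ with $|T|\ge\gamma n/2$ instead. There are at most $(3/(8\beta))^{8\beta|T|}\le\exp(|T|/400)$ subsets $T'$ that omit at most $8\beta|T|$ elements. By (7), the probability that $\sigma$ is this close to one of their subspaces is at most $\exp(|T|/400-|T|/200)$. Averaging over $T$ shows that $\sigma$ is exceptional with probability at most $3\exp(-\gamma n/800)$. □

## 5 Coordinates with negative curvature

Suppose that over a large family of patterns, $g_j$ behaves like a constant minus $\lambda_jw_j$ with $\lambda_j>0$. One expects this to contradict $H_{FF}\succ0$. It does not follow from (3), because the $\lambda_j$ may have unrelated magnitudes and a term of low rank can then change everything. The Lasso paths of Mairal and Yu [13], on which a single parameter produces about $3^n/2$ sign patterns, illustrate the danger. The next lemma uses the symmetry of $H$ and the exact equations (1). We write sd for standard deviation.

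**Lemma 8** *Let $B\subseteq N$ have size $m\ge1$, and let $\mathcal S\subseteq\Omega_\kappa(H,h)$ be a nonempty family of patterns that agree outside $B$. Let $s$ be uniform on $\mathcal S$. If there are $\lambda_j>0$ such that the variables $r_j=w_j(s)+g_j(s)/\lambda_j$ satisfy*

$$\sum_{j\in B}\operatorname{sd}(r_j)\le\varepsilon_0m,$$

*then $|\mathcal S|\le3^m\exp(-\varepsilon_0m)$.*

*Proof* Suppose that $\mathcal S$ is larger. We will find a pattern in $\mathcal S$ and a vector $v$, supported on its free set, with $v^THv<0$.

We have $\operatorname{sd}(w_j)\le\kappa/2$. So if $\operatorname{sd}(r_j)>\kappa$, we can increase $\lambda_j$ until $\operatorname{sd}(r_j)\le\kappa$. After this change $\sum_j\operatorname{Var}(r_j)\le\kappa\varepsilon_0m$. Relabel so that $B=\{1,\dots,m\}$ and $\lambda_1\ge\dots\ge\lambda_m$.

*Step 1: choosing a pattern.* Consider the conditional law of $s_j$ given $s_{<j}$. By the chain rule for entropy, its expected Kullback–Leibler divergence from the uniform law, summed over $j$, is at most $\varepsilon_0m$.

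Call $j$ *balanced* if the low and upper states both have conditional probability at least $\frac14$. By Pinsker's inequality, an unbalanced index has divergence at least $\frac1{72}$. So the expected number of unbalanced indices is at most $72\varepsilon_0m$. The same inequality gives

$$\mathbb E|F\cap B|\ge m/3-m\sqrt{\varepsilon_0/2}\ge11m/36.$$

Hence $|F\cap B|\ge m/6$ with probability at least $\frac16$.

For balanced $j$ define

$$v^j=\mathbb E[w\mid s_{<j},\,j\in L]-\mathbb E[w\mid s_{<j},\,j\in U]\in\mathbb R^n,$$

and define $\rho^j\in\mathbb R^m$ in the same way from $r$. For a scalar function $\zeta$ of $s$,

$$\operatorname{Var}\zeta=\sum_j\mathbb E\operatorname{Var}\bigl(\mathbb E[\zeta\mid s_{\le j}]\bigm|s_{<j}\bigr).$$

At a balanced index, the conditional variance on the right is at least one eighth of the squared difference between the low and upper conditional means. Summing over coordinates gives

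$$\mathbb E\sum_{j\text{ balanced}}\|v^j_B\|^2\le2\kappa^2m,\qquad\mathbb E\sum_{j\text{ balanced}}\|\rho^j\|^2\le8\kappa\varepsilon_0m.$$

Since $\frac3{20}<\frac16$, some pattern has $|F\cap B|\ge m/6$ and exceeds none of the three upper bounds on expectations by more than a factor of 20. We fix this pattern and its free set $F$.

Let $B'$ be the set of balanced $j$ with $|\rho^j_j|\le\frac12$. Then $|B'|\ge(1-2080\kappa\varepsilon_0)m\ge0.99m$. Let $V$ and $P$ be the $B\times B'$ matrices with columns $v^j_B$ and $\rho^j$. We have

$$\|V\|_{\rm F}^2\le40\kappa^2m,\qquad\|P\|_{\rm F}^2\le160\kappa\varepsilon_0m.\tag{8}$$

*Step 2: a triangular matrix.* By construction, $v^j_j=1$ and $(Hv^j)_k=\lambda_k(\rho^j_k-v^j_k)$ for $k\in B$. If $k\notin B$, or if $k\in B$ and $k<j$, the state of $k$ is fixed in both conditional expectations. For such $k$, (1) gives

$$v^j_k=0\ \text{ if }k\notin F,\qquad(Hv^j)_k=0\ \text{ if }k\in F.\tag{9}$$

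Let $\Lambda$ and $\Lambda'$ be the diagonal matrices of the $\lambda_j$ on $B$ and $B'$. Let $\Pi$ be the coordinate projection of $\mathbb R^B$ onto $F\cap B$. By (9), the indices outside $B$ contribute nothing to $(v^i)^THv^j$, so these numbers are the entries of $V^T\Lambda(P-V)$. Since $H$ is symmetric, so is $V^T\Lambda P$.

Put $Y=V-\Pi P$. Then $Y^T\Lambda P=V^T\Lambda P-P^T\Pi\Lambda P$ is symmetric too. By (8) and (9),

$$Y_{kj}=0\ \ (k<j),\qquad Y_{jj}\ge\tfrac12,\qquad\|Y\|_{\rm F}\le7\kappa\sqrt m.\tag{10}$$

*Step 3: removing the scales.* Define

$$\tilde Y=\Lambda^{1/2}Y\Lambda'^{-1/2},\qquad\tilde P=\Lambda^{1/2}P\Lambda'^{-1/2},\qquad S=\tilde Y^T\tilde P.$$

The $\lambda_j$ are nonincreasing, so both $\tilde Y$ and $\Lambda Y\Lambda'^{-1}$ also satisfy (10).

The matrix $S$ is symmetric and similar to $(\Lambda Y\Lambda'^{-1})^TP$. The absolute values of the eigenvalues of a matrix sum to at most its trace norm. For $S$ this sum is therefore at most

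$$\|\Lambda Y\Lambda'^{-1}\|_{\rm F}\,\|P\|_{\rm F}\le89\kappa^{3/2}\sqrt{\varepsilon_0}\,m\le\alpha^2m/200.$$

So at most $m/100$ eigenvalues of $S$ exceed $\alpha^2/2$ in absolute value.

The rows of $\tilde Y$ indexed by $B'$ form a triangular matrix with determinant at least $2^{-m}$. By the Cauchy–Binet formula, the product of the singular values of $\tilde Y$ is at least $2^{-m}$. Their sum is at most $7\kappa m$, so those exceeding one have product at most $(8\kappa)^m$. If $k$ of them are below $\alpha$, then $\alpha^k\ge(16\kappa)^{-m}$, and hence $k\le m/50$.

*Step 4: a negative direction.* We place four sets of homogeneous linear conditions on $u\in\mathbb R^{B'}$.

(i) $u$ is orthogonal to the right singular vectors of $\tilde Y$ with singular value below $\alpha$.

(ii) $\tilde Pu$ lies in the span of the left singular vectors of $\tilde Y$ with singular value at least $\alpha$.

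(iii) $u$ is orthogonal to the eigenvectors of $S$ whose eigenvalues exceed $\alpha^2/2$ in absolute value.

(iv) $v=\sum_{j\in B'}u_j\lambda_j^{-1/2}v^j$ vanishes on $B\setminus F$.

These amount to at most $(0.02+0.03+0.01+\frac56)m<|B'|$ equations, so they have a solution $u\ne0$. Put $y=\tilde Yu$ and $z=\tilde Pu$. Condition (i) gives $\|y\|\ge\alpha\|u\|$. Conditions (ii) and (iii) give $\alpha\|z\|\le\|Su\|\le\alpha^2\|u\|/2$. Thus $y\neq0$ and $\|z\|\le\|y\|/2$.

By (iv) and (9), $v$ is supported on $F$. Since $V=Y+\Pi P$,

$$v^THv=(y+\Pi z)^T(z-y-\Pi z)=-\|y\|^2+y^T(I-2\Pi)z<0.$$

This contradicts $H_{FF}\succ0$. □

## 6 Counting admissible patterns

We first consider random patterns with few free indices. Draw $\sigma$ uniformly from $\{0,1\}^n$, and independently draw $J$ as in Lemma 6. An index $j\notin J$ is low if $\sigma_j=1$ and upper if $\sigma_j=0$. The indices in $J$ receive independent uniform states. We call the result a *sparse random pattern*.

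**Proposition 9** *For every symmetric $H$ and every $h$, the event that a sparse random pattern is $\kappa$-admissible is negligible.*

*Proof* We use the matrices of Sect. 4. Put $a_j=D_{jj}\Delta_{jj}$ and

$$N^-=\{j\in N:a_j<-\mu/(2\kappa)\}.$$

By Lemma 7 we may condition on a $\sigma$ that is not exceptional. For $y$ in the range of $Z$, define

$$\pi(y)=(G+E)\sigma+Dh+y.$$

If the pattern is admissible, then $u=w-\sigma$ lies in $\kappa\,\mathcal U(J)$. With $\pi=\pi(Zw)$ and $\omega=(G+E)u$, the equation $g=Hw+h$ becomes

$$D_{jj}g_j=\pi_j+\omega_j+a_jw_j.\tag{11}$$

Divide the range of $Z$ into *cells* according to whether each $\pi_j(y)$ is below, at or above each of the thresholds

$$\pm\mu\qquad\text{and}\qquad it|a_j|\quad(i\in\mathbb Z,\ |i|\le(\kappa+1)/t).$$

There are at most $10t^{-2}n$ comparisons. In dimension $r$, any $k$ affine functions realize at most $\sum_{i\le r}2^i\binom ki$ sign vectors. By (3), the number of cells is at most

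$$(30t^{-12})^{2t^{10}n}\le\exp(\sqrt t\,pn).\tag{12}$$

Fix a cell. Let $\mathcal E$ be the event that $J$ is regular, the pattern is admissible and $Zw$ lies in this cell. We *mark* at most one state of each index, in a way that depends only on the cell:

- for $j\notin N^-$, mark the upper state if $\pi_j<-\mu$ and the free state if $\pi_j>\mu$;
- for $j\in N^-$, mark the free state if $|\pi_j|>(\kappa+1)|a_j|$.

On $\mathcal E$, if $j$ is in its marked state, then (1), (2) and (11) give

$$|\omega_j|\ge\mu/(2\kappa).\tag{13}$$

We distinguish three cases.

**Case 1** *At least $\beta n/4$ indices have a marked state.*

On $\mathcal E$, (5) gives $\sum_{j\in J}|\omega_j|\le75\kappa p^2n$. By (13), the number of indices that lie in $J$ and take their marked state is at most $4800\kappa^2t\,pn<\beta pn/24$. This number is binomial with mean at least $\beta pn/12$. Chernoff's bound gives $\mathbb P(\mathcal E)\le\exp(-\beta pn/96)$.

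**Case 2** *Fewer than $\beta n/4$ indices have a marked state, and $|N^-|\le\beta n/2$.*

Suppose that $\mathcal E$ occurs. At most $\beta n$ entries of $\pi$ exceed $\mu$ in absolute value. Let $z$ consist of these entries, with zeros elsewhere, and put $z'=\pi-z-Zu$. Then $R\sigma+Dh=\pi-Zu=z+z'$. By (4), (5) and $\|K\|\le1$,

$$\|K^{1/2}z'\|\le\mu\sqrt n+11\kappa p\sqrt n\le2\mu\sqrt n.$$

So $\sigma$ is exceptional, a contradiction. Hence $\mathbb P(\mathcal E)=0$.

**Case 3** *Fewer than $\beta n/4$ indices have a marked state, and $|N^-|>\beta n/2$.*

More than $\beta n/4$ indices of $N^-$ have no marked state. Let $B$ consist of those that lie in $J$. Except with probability $\exp(-\beta pn/32)$, we have $m=|B|\ge\beta pn/8$.

Condition on a regular $J$ with this property, and on all states outside $B$. Let $\mathcal S$ be the family of completions for which $\mathcal E$ occurs, and suppose it is nonempty. For $j\in B$ put $\lambda_j=|a_j|/D_{jj}$. By (11),

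$$r_j=w_j+g_j/\lambda_j=(\pi_j+\omega_j)/|a_j|.$$

Within the cell, $\pi_j/|a_j|$ stays in an interval of length $t$.

To bound the variation of $\omega$ we use Grothendieck's inequality [15]. It states that for a real matrix $V$ and vectors $\xi_k$ of norm at most one in a Hilbert space,

$$\sum_j\Bigl\|\sum_kV_{jk}\xi_k\Bigr\|\le2\max_{\|u\|_\infty\le1}\|Vu\|_1.$$

Take $V=(G+E)_{JJ}$ and $\xi_k=(u_k-\mathbb Eu_k)/\kappa$, as elements of $L^2$ of the uniform law on $\mathcal S$. With (5) this gives $\sum_{j\in J}\operatorname{sd}(\omega_j)\le150\kappa p^2n$. Therefore

$$\sum_{j\in B}\operatorname{sd}(r_j)\le tm+9600\kappa^2t\,pn\le\varepsilon_0m.$$

By Lemma 8, the conditional probability of $\mathcal E$ is $|\mathcal S|/3^m\le\exp(-\varepsilon_0\beta pn/8)$.

In every case $\mathbb P(\mathcal E)\le2\exp(-\varepsilon_0\beta pn/8)\le2\exp(-2\sqrt t\,pn)$. Summing over the cells by (12) gives a negligible probability. Lemma 6 accounts for the sets $J$ that are not regular. □

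We now restate and prove Theorem 2.

**Theorem 2** *There is an absolute constant $C$ such that $|\Omega_\kappa(H,h)|\le(3-(16\kappa)^{-C})^n$ for every integer $\kappa\ge1$, every real symmetric $n\times n$ matrix $H$ and every $h\in\mathbb R^n$.*

*Proof* Put each index in a set $F_0$ independently with probability $(1-p)/(3-p)\le\frac13$. Declare these indices free, and give the others a sparse random pattern. Each index is then free with probability

$$\frac{1-p}{3-p}+\frac2{3-p}\cdot\frac p3=\frac13.$$

The other two states are equally likely, so the resulting pattern is uniform.

The probability that $|F_0|>n/2$ is at most $\exp(-n/18)$. Condition on a set $F_0$ with $|F_0|\le n/2$. An admissible pattern requires $H_{F_0F_0}\succ0$. Eliminating $w_{F_0}$ from (1) by a Schur complement then gives a symmetric matrix and a vector on $N\setminus F_0$ that depend only on $F_0$. The rest of the pattern must be admissible for this pair. Proposition 9 now gives

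$$|\Omega_\kappa(H,h)|\le C_\kappa\,3^n\exp(-t^{72}n/2)$$

for a constant $C_\kappa$.

The direct sum of $k$ copies of $(H,h)$ has $|\Omega_\kappa(H,h)|^k$ admissible patterns. Applying the bound to it, taking $k$th roots and letting $k\to\infty$ removes $C_\kappa$. Finally, $3\exp(-t^{72}/2)\le3-t^{72}$ and $t^{72}=(16\kappa)^{-54000}$. □

## 7 The algorithm

It remains to find the admissible patterns without testing all $3^n$. Once the free set is fixed, the optimality conditions are linear inequalities in the remaining binary choices. This lets us test many patterns at once, using the following result of Impagliazzo, Lovett, Paturi and Schneider.

**Theorem 10** ([10]) *For every $a\ge1$ there is a $\zeta>0$ such that one can decide in time $2^{(1-\zeta)k}\operatorname{poly}(\ell)$ whether at most $ak$ rational linear inequalities in $k$ variables have a solution in $\{0,1\}^k$.*

**Proposition 11** *For every integer $\kappa\ge1$ there is an $\varepsilon>0$ such that, for rational symmetric $H$ and rational $h$, the set $\Omega_\kappa(H,h)$ can be listed in time $(3-\varepsilon)^n\operatorname{poly}(\ell)$.*

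*Proof* Let $\theta\in(2,3)$ be the base in Theorem 2. Choose a rational $\chi\in(0,1)$ with $2^\chi\theta<3$, and put $k=\lceil\chi n\rceil$.

We process each $F\subseteq N$ with $H_{FF}\succ0$. If $|N\setminus F|<k$, we test all patterns with free set $F$. This takes at most $2^{n+k}$ tests in total.

Otherwise, we choose $k$ indices of $N\setminus F$ and enumerate the states of the other indices of $N\setminus F$. Each choice defines a *block* of $2^k$ patterns. The blocks are disjoint, so there are at most $3^n2^{-k}$ of them.

Within a block, (1) makes $w$ and $g$ affine functions of the $k$ undecided binary entries of $w$. Choose a number $\bar g$ of polynomial size that exceeds every $|g_j|$ on the block. A pattern in the block is admissible exactly when

$$0<w_j<\kappa\ \ (j\in F),\qquad g_j+\bar g\,w_j>0\ \ (j\notin F).$$

These are at most $2n\le(2/\chi)k$ inequalities. After clearing denominators, they can be written as weak inequalities with integer coefficients. We decide feasibility by Theorem 10, and test the $2^k$ patterns individually only if the block is feasible.

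By Theorem 2, at most $\theta^n$ blocks are feasible. The total time is at most

$$\bigl(2^{n+k}+3^n2^{-\zeta k}+\theta^n2^k\bigr)\operatorname{poly}(\ell),$$

and each of the three terms has base less than three. □

*Proof of Theorem 3* Apply Proposition 11, with $\kappa+1$ in place of $\kappa$, to each pair given by Theorem 1. Convert the resulting patterns into points. Theorem 2 bounds the length of the list.

For a listed point $x$, let $\delta(x)$ be the incidence vector of $\{j\in N:x_j>0\}$. Then $x\in X(\delta)$ exactly when $\delta\ge\delta(x)$. Store at each $\delta$ the best listed point with $\delta(x)=\delta$, if there is one. Pass the best points upward along the edges of $\{0,1\}^n$, which takes $O(n2^n)$ comparisons. By Theorem 1, each $\delta$ then holds a global maximizer on $X(\delta)$, or holds nothing if $X(\delta)$ is empty. □

Several questions remain. For $\kappa=1$, the best base in Theorem 2 is at least $\sqrt5$ and less than three, and we do not know its value. Our saving tends to zero as $\kappa$ grows, and we obtain none on the ordinary inequalities. Finally, the algorithm tests each block by a small 0–1 feasibility problem. We have not shown that linear programming relaxations with cutting planes, as in [12], can achieve the same bound.
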